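# The exact dimension range for consistency of regularized k-means clustering

Claude

*Autonomous unpublished manuscript*

**Abstract:** Regularized k-means clustering selects variables through an adaptive group lasso penalty whose weights come from the standard k-means clustering. Its consistency has been established for dimension $p=o(n^{1/3})$, and for $p=o(n)$ after the weights are truncated. This article determines the exact range for the unmodified method. For sub-Gaussian data with a bounded number of informative variables, the method is consistent whenever $\log p=o(n^{1/2})$, even though its pilot estimate need not be. With independent and identically distributed noise variables, this condition is also necessary, however the tuning parameter is chosen. When $p\ge n^4$, the best attainable rate is exactly $n^{-1/2}\log p$, and it is attained together with exact variable selection. With constant weights, exact selection extends to $\log p=o(n)$.

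**AMS 2000 subject classifications:** Primary 62H30.

**Keywords and phrases:** K-means, adaptive group lasso, diverging dimension, selection consistency, lower bound.

## 1. Introduction

K-means clustering summarizes a sample by $K$ centers and groups the observations by their nearest center. When the number of variables $p$ is large relative to the sample size $n$, uninformative variables can dominate the distances. Sun, Wang and Fang [11] addressed this by adding an adaptive group lasso penalty on the centers. As in the adaptive lasso [15], the weights come from a pilot estimate, here the standard k-means clustering. Their consistency theorems require the tuning parameter $\lambda$ to satisfy $n^{1/2}\lambda p\to0$ and $n^{-2}\lambda^{-2}p\to0$, which forces $p=o(n^{1/3})$.

Later work falls into two groups. The first keeps the penalty on the centers and changes its form. The closest is Levrard [6], who proved oracle inequalities and support recovery results for bounded data under a margin condition. Those results allow exponentially large $p$ for constant or variance-based weights. For the weights of [11], they require a truncation and $p=o(n)$, because the weights must concentrate around deterministic values. Raymaekers and Zamar [9] treated several penalties in fixed dimension. The second group studies the feature-weighted criterion of [14] and its variants. It includes screening consistency in Gaussian mixtures [3] and risk consistency for $\log p=o(n)$ [4]. To our knowledge, no result covers the estimator of [11] when $p>n$, the setting for which it was designed.

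In this article, we show that the dimension range for this estimator is exactly $\log p=o(n^{1/2})$. The positive result does not need an accurate pilot. Adding a variable to the k-means criterion can only increase that variable's between-cluster sum of squares, and this bounds the weights of the informative variables in every dimension. For the converse, we show that in very high dimension the pilot nearly ignores the informative variables. Every $\lambda$ then either admits too many noise variables or shrinks the informative ones too much.

Sections 2 and 3 define the estimators. Section 4 gives estimation and selection consistency, and section 5 gives the matching lower bound. Section 6 treats constant weights, and section 7 is a short discussion. The assumptions and proofs are in the Appendix.

## 2. Cluster analysis and k-means clustering

Let $X_1,\ldots,X_n$ be independent copies of $X\in R^p$ with $EX=0$, and let $X_{(j)}=(X_{1j},\ldots,X_{nj})^T$. Both $p$ and the law of $X$ may depend on $n$, while $K\ge2$ is fixed. A center matrix $C\in R^{K\times p}$ has rows $C_k$ and columns $C_{(j)}$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. As in [11], the data are centered at their sample mean $\hat\mu$. Put
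$$\phi(x,C)=\min_k\|x-C_k\|^2-\|x\|^2,\qquad W(C)=E\phi(X,C),\qquad W_n(C)=\frac1n\sum_{i=1}^n\phi(X_i-\hat\mu,C).$$

The true centers $\bar C$ minimize $W$, and $d(C,\bar C)$ is the minimum of $\|C-\bar C\|$ over relabelings of the rows. The informative set is $S=\{j:\bar C_{(j)}\ne0\}$, with $p_0=|S|$ and $\beta=\min_{j\in S}\|\bar C_{(j)}\|$. The other variables are called noise variables.

The standard k-means centers $\widetilde C$ minimize $W_n$. To each partition of the sample into $K$ nonempty clusters, associate the orthogonal projection $\Pi$ of $R^n$ onto the vectors that are constant on clusters and sum to zero. It has rank $K-1$. The k-means partition, with projection $\widetilde\Pi$ and cluster sizes $\tilde n_k$, maximizes $\sum_j\|\Pi X_{(j)}\|^2$. The between-cluster sum of squares of variable $j$ is
$$B_j=\|\widetilde\Pi X_{(j)}\|^2=\sum_k\tilde n_k\widetilde C_{kj}^2.\tag{1}$$
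If $X$ has a density, then almost surely this partition is unique and every $B_j$ is positive.

## 3. Regularized k-means clustering

The regularized k-means estimator $\widehat C$ is any global minimizer of
$$L(C)=W_n(C)+\sum_{j=1}^p\lambda_j\|C_{(j)}\|,\qquad \lambda_j=\lambda/\|\widetilde C_{(j)}\|.\tag{2}$$
It selects the variables $\widehat S=\{j:\widehat C_{(j)}\neq0\}$.

Let $\widehat A_1,\ldots,\widehat A_K$ be the partition of the centered data by nearest row of $\widehat C$, with ties going to the smallest index. Put $\hat\pi_k=|\widehat A_k|/n$ and $b_{kj}=n^{-1}\sum_{i\in\widehat A_k}(X_{ij}-\hat\mu_j)$. With this partition held fixed, the criterion becomes
$$\sum_{j=1}^p\Big\{\sum_k(\hat\pi_kC_{kj}^2-2b_{kj}C_{kj})+\lambda_j\|C_{(j)}\|\Big\}.\tag{3}$$

**Lemma 3.1.** *For any weights $\lambda_j\geq 0$ and any $j\in\widehat S$,*
$$b_{kj}=\Big(\hat\pi_k+\frac{\lambda_j}{2\|\widehat C_{(j)}\|}\Big)\widehat C_{kj},\qquad k=1,\ldots,K.$$
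*Hence $\|b_{(j)}\|\ge\lambda_j/2$ and $\hat\pi_k|\widehat C_{kj}|\le|b_{kj}|$, and the $j$-th summand of (3) at $\widehat C$ equals $-\sum_k\hat\pi_k\widehat C_{kj}^2$.*

Indeed, (3) is at least $L$ everywhere and equals $L$ at $\widehat C$. So $\widehat C$ minimizes (3), and the displayed identity is its stationarity condition.

## 4. Consistency of regularized k-means clustering

Assumptions (i)–(iv) in the Appendix ask for sub-Gaussian tails, quadratic growth of $W$ around $\bar C$, bounded densities, and mild concentration of $\|X\|^2$. They do not require independent coordinates. Assumptions (v) and (vi) add independence of the noise variables and local convexity of $W$.

The letters $c,c'$ denote positive constants that depend only on $K$ and the constants in these assumptions, and may change from line to line. Write
$$\ell=\log(np),\qquad \ell_*=\log p+p_0\log n,\qquad h=\begin{cases}p_0,&K=2,\\ \{p_0\log(ep_0)\}^{1/2},&K=3,\\ p_0^{1/2},&K\ge4.\end{cases}$$

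**Theorem 1.** *Under Assumptions (i)–(iv), if $n^{1/2}\lambda h\to0$ and $\ell/(n\lambda)\to0$, then*
$$d(\widehat C,\bar C)=O_p\Big(n^{1/2}\lambda h+\frac{\ell}{n\lambda}\Big).$$
*If also $\sum_np_0(n\lambda^2p_0)^{(K-1)/2}<\infty$, then $d(\widehat C,\bar C)\to0$ almost surely. Almost sure convergence also holds under the single order condition $p(\lambda+\ell/n)\to0$.*

Compared with [11], Theorem 1 replaces $p$ by $h\le p_0$ in the first order condition and by $\ell^2$ in the second. For bounded $p_0$, the choice $\lambda=\ell^{1/2}n^{-3/4}$ is consistent whenever $\log p=o(n^{1/2})$. The last statement covers every pair $(p,\lambda)$ allowed in [11].

We do not use the rate $n^{1/2}\lambda p^{-1}$ stated in [11] as a benchmark. At the admissible values $p=n^{1/4}$ and $\lambda=n^{-13/16}$ it equals $n^{-9/16}$, which is below the sampling error of a cluster mean with known labels. Its factor $p^{-1}$ comes from taking the Hessian form to be of order $p\|\widehat C-\bar C\|^2$, whereas the excess risk is at most $\|\widehat C-\bar C\|^2$ by Lemma A.1. For such $(p,\lambda)$, with $p_0$ and $1/\beta$ bounded, the refinement (8) in the Appendix gives $O_p(n^{-1/2}\log n)$.

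**Theorem 2.** *Under Assumptions (i)–(vi), suppose that $n^{1/2}\lambda h=o(\beta)$.*

*(a) If $\ell_*/(n\lambda)=o(\beta)$, then with probability tending to one,*
$$S\subset\widehat S\qquad\text{and}\qquad|\widehat S\setminus S|\le c\,\min(n,p+\log n)\,\frac{\ell_*}{(n\lambda)^2}.$$

*(b) Suppose the noise variables are identically distributed, and either they are Gaussian or $p\ge n^4$. There is a constant $c$ such that, if $n\lambda\ge c\ell_*$, then*
$$P(\widehat S=S)\to1\qquad\text{and}\qquad d(\widehat C,\bar C)=O_p(n^{1/2}\lambda h).$$

The selection result in [11] concerns one noise variable at a time. Part (a) shows that all informative variables are kept and only $o(p)$ noise variables survive. None survive if $(n\lambda)^2/\{\ell_*(p+\log n)\}\to\infty$. Part (b) removes all noise variables simultaneously, even when there are exponentially many.

## 5. Limits of tuning parameter selection

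The next result holds along the whole regularization path. It therefore applies to every data-driven choice of $\lambda$, including the stability criterion of [11].

**Theorem 3.** *Under Assumptions (i)–(v), suppose that $p_0$ is bounded, the noise variables are identically distributed, and $p\ge n^4$. Then for every sequence $a_n\to0$,*
$$P\Big\{d(\widehat C,\bar C)\le a_n\min\big(1,n^{-1/2}\log p\big)\text{ for some }\lambda\ge0\text{ and some minimizer }\widehat C\Big\}\to0.$$

This lower bound holds for every distribution satisfying the assumptions, and it matches the upper bounds in section 4.

**Corollary 1.** *Under Assumptions (i)–(vi), suppose that $p_0$ and $1/\beta$ are bounded and the noise variables are identically distributed. Then some deterministic or data-driven $\lambda$ makes $\widehat C$ consistent in probability if and only if*
$$\log p=o(n^{1/2}).$$
*If this holds and $p\ge n^4$, the best rate over all choices of $\lambda$ is exactly $n^{-1/2}\log p$. It is attained, together with $P(\widehat S=S)\to1$, by $\lambda=cn^{-1}\log p$ with $c$ large enough.*

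Sufficiency follows from Theorem 1, and the rate follows from Theorems 2(b) and 3. For necessity, apply Theorem 3 along a subsequence on which $n^{-1/2}\log p$ is bounded away from zero. On such a subsequence, $p\ge n^4$ eventually.

## 6. Regularized k-means clustering with constant weights

The restriction $\log p=o(n^{1/2})$ is caused by the pilot weights, as the following by-product of the proofs shows.

**Theorem 4.** *Under Assumptions (i)–(iii), (v) and (vi), take $\lambda_j=\lambda$ for all $j$ in (2). There is a constant $c$ such that, if $\lambda\ge c(\ell_*/n)^{1/2}$ and $\lambda p_0^{1/2}=o(\beta)$, then with probability $1-O(n^{-2})$, $\widehat S=S$ and $d(\widehat C,\bar C)\le c\lambda p_0^{1/2}$.*

This rate was obtained in [6] for bounded, uncentered data under a margin condition. Theorem 4 allows unbounded, centered data and gives exact selection. For bounded $p_0$ and $1/\beta$, it applies whenever $\log p=o(n)$. Standard k-means on the selected variables then coincides, with probability tending to one, with standard k-means on the informative variables.

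## 7. Discussion

This article identifies $\log p=o(n^{1/2})$ as the exact consistency range of the estimator of [11]. For $p\ge n^4$ within this range, its adaptive weights lose a factor of at least $(\log p)^{1/2}$ in rate relative to constant weights.

Like the theory in [6, 11], the results concern global minimizers with $K$ given. The tail and density assumptions are not implied by the assumptions of those papers. We have not determined the exact rate for $n\le p<n^4$, nor whether Theorem 2(b) holds for non-Gaussian noise when $p<n^4$.

## Appendix

**Assumptions.** The positive constants $\sigma,\kappa,f_0,\rho$ do not depend on $n$.

(i) $E\exp\langle u,X\rangle\le\exp(\sigma^2\|u\|^2/2)$ for all $u\in R^p$.

(ii) $W(C)-W(\bar C)\ge\kappa\min\{d(C,\bar C)^2,1\}$ for all $C$.

(iii) $X$ has a density. For unit $u$, the density of $\langle u,X\rangle$ is at most $f_0$. For $j\in S$, the conditional density of coordinate $j$ given the others is at most $f_0$.

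(iv) $P\{|\|X\|^2-E\|X\|^2|>\eta_n\sqrt{n(n+p)}\}\le n^{-3}$ for some $\eta_n\to0$.

(v) The noise variables are independent of each other and of the informative variables.

(vi) $W$ is convex on $\{C:\|C-\bar C\|\le\rho\}$.

Assumptions (ii) and (vi) are dimension-uniform versions of the uniqueness and Hessian conditions in [7, 8, 11]. For example, suppose (v) holds with identically distributed Gaussian noise, and the laws of the noise and of the informative block are fixed. Then $W$ is invariant under rotations of the noise coordinates, and any two center matrices can be rotated into $p_0+2K$ coordinates. So (ii) and (vi) hold for all $p$ once they hold in that one dimension. There they follow from uniqueness of $\bar C$ and a continuous positive definite Hessian.

Assumptions (i), (iii) and (iv) hold when $X$ is a random center of bounded norm plus an independent error whose coordinates are independent and uniformly sub-Gaussian, with uniformly bounded densities. This follows from Bernstein's inequality and (F1) below.

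**Conventions.** We take $n$ large, and "with high probability" means with probability $1-O(n^{-2})$. For a vector $x$, let $x^J$ be $x$ with its coordinates outside $J$ set to zero. Let $m_A$ be the mean of $X_i-\hat\mu$ over $i\in A$, and let $P_n$ be the empirical measure of the uncentered data. Put
$$\epsilon=(\ell/n)^{1/2},\qquad\epsilon_2=\{(p+\log n)/n\}^{1/2},\qquad\|C\|_1=\sum_j\|C_{(j)}\|,\qquad C^\circ_k=\bar C_k-\hat\mu^S.$$
The lemmas remain valid, with the same proofs, when $\ell$ is replaced by the larger $\ell_*$.

We use the following published facts.

(F1) If a random vector has independent coordinates with densities at most $f_0$, its orthogonal projection on an $m$-dimensional subspace has density at most $(cf_0)^m$, with $c$ absolute [10, Theorem 1.1].

(F2) If $\chi_i$ are 1-Lipschitz with $\chi_i(0)=0$ and $e_i$ are independent random signs, then for $w\ge1$ the $L_w$ norm of $\sup_t|\sum_ie_i\chi_i(t_i)|$ is at most twice that of $\sup_t|\sum_ie_it_i|$. Here $t$ ranges over any bounded subset of $R^n$ [5, Theorem 4.12].

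(F3) Let $z,z_1,\ldots,z_q\in R^n$ have independent, identically distributed entries satisfying (i), with variance $v\ge c'$. Then $E\|\sum_l(z_lz_l^T-vI)\|_{op}\le c(\sqrt{nq}+n)$, and $E(z^TQz-v\operatorname{tr}Q)^4\le c\|Q\|^4$ for every matrix $Q$ [13, Theorems 4.7.1 and 6.2.1].

Finally, suppose $Y\in R^m$ satisfies (i). Integrating (i) over a Gaussian $u$ gives $E\exp(t\|Y\|^2)\le(1-2t\sigma^2)^{-m/2}$ for $0\le t<1/(2\sigma^2)$. Hence
$$P\{\|Y\|^2>4\sigma^2(m+x)\}\le e^{-x},\qquad (E\|Y\|^w)^{1/w}\le c(m+w)^{1/2}.\tag{4}$$
Every sum $\sum_ia_iX_i$ with $\|a\|\le1$ satisfies (i).

### A.1. Bounds for arbitrary weights

Lemmas A.1–A.4 use only (i) and (ii).

**Lemma A.1.** *If two rows of $C$ coincide, then $W(C)\ge W(\bar C)+\kappa$. Moreover, $W(\bar C+\Delta)-W(\bar C)\le\|\Delta\|^2$ for all $\Delta$, $\|\bar C_k-\bar C_l\|^2\ge\kappa$ for $k\ne l$, and $\|\bar C\|\le c$.*

*Proof.* Moving a duplicated row far away cannot increase $W$, so (ii) gives the first claim. Thus each cell of $\bar C$ has probability $\pi_k>0$, and by optimality $\bar C_k$ is its mean. Keeping the cells fixed gives $W(\bar C+\Delta)-W(\bar C)\le\sum_k\pi_k\|\Delta_k\|^2$. Moving $\bar C_k$ onto $\bar C_l$ then gives $\kappa\le\pi_k\|\bar C_k-\bar C_l\|^2$.

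Jensen's inequality on cell $k$, together with (i) at $u=\bar C_k/\sigma^2$, yields $\|\bar C_k\|^2\le2\sigma^2\log(1/\pi_k)$. For the smallest cell, therefore, $\kappa\le8\sigma^2\pi_k\log(1/\pi_k)$. So $\min_k\pi_k\ge c'$ and $\|\bar C\|\le c$. □

**Lemma A.2.** *With high probability, $\|\hat\mu\|_\infty\le c\epsilon$, $\|\hat\mu\|\le c\epsilon_2$, and for all nonempty sets $A$ of observations and $J$ of variables,*
$$\|m_A^J\|^2\le c\Big\{\frac{|J|\ell}{|A|}+\log\frac{en}{|A|}\Big\},\qquad\|m_A\|^2\le c\,\frac{n+p}{|A|}.$$

*Proof.* The vectors $n^{1/2}\hat\mu$ and $|A|^{1/2}m_A$ have the form $\sum_ia_iX_i$ with $\|a\|\le1$, so (4) applies. This gives the bounds on $\hat\mu$. For $m_A^J$ take $x=|A|\log(en/|A|)+5|J|\ell$, and for $m_A$ take $x=2n$. A union bound completes the proof, since there are at most $(en/a)^a$ sets $A$ of size $a$ and $p^m$ sets $J$ of size $m$. □

The next lemma uses contraction and peeling, as in [6, 12].

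**Lemma A.3.** *For each constant $r_0$ there is a $c$ such that, with high probability, for all $\|\Delta\|\le r_0$,*
$$\big|W_n(C^\circ+\Delta)-W_n(C^\circ)-W(\bar C+\Delta)+W(\bar C)\big|\le c\min(\epsilon\|\Delta\|_1,\epsilon_2\|\Delta\|)+c/n.$$

*Proof.* Replacing $\hat\mu$ by $\hat\mu^S$ in $\phi(x-\hat\mu,C^\circ+\Delta)$ changes it by at most $2\max_k|\langle\hat\mu-\hat\mu^S,\Delta_k\rangle|$. By Lemma A.2 this is within the stated bound. Also, $\phi(x-\hat\mu^S,C^\circ+\Delta)-\phi(x,\bar C+\Delta)$ does not depend on $\Delta$. It remains to bound $(P_n-P)f_\Delta$, where $f_\Delta=\phi(\cdot,\bar C+\Delta)-\phi(\cdot,\bar C)$.

Put
$$g_k(x)=\|\bar C_k\|^2-2\langle x,\bar C_k\rangle,\qquad u_k(x)=\|\bar C_k+\Delta_k\|^2-\|\bar C_k\|^2-2\langle x,\Delta_k\rangle,$$
and $f_k=\min_{l\le k}(g_l+u_l)-\min_{l\le k}g_l$. Then $f_1=u_1$, $f_K=f_\Delta$, and
$$f_k=f_{k-1}+\chi(u_k-f_{k-1}),\qquad\chi(t)=\min(0,a+t)-\min(0,a),$$
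where $a=g_k-\min_{l<k}g_l$ does not depend on $\Delta$.

By symmetrization and $K-1$ applications of (F2), the $L_w$ norm of $\sup|(P_n-P)f_\Delta|$ is at most $c$ times the largest $L_w$ norm of $\sup|n^{-1}\sum_ie_iu_k(X_i)|$. The intercept of $u_k$ is at most $c\|\Delta\|$ in absolute value. By (4), the resulting bounds are
$$cr(p+1)^{1/w}(w/n)^{1/2}\ \text{ over }\|\Delta\|_1\le r,\qquad cr\{(p+w)/n\}^{1/2}\ \text{ over }\|\Delta\|\le r.$$

Take $w=4\ell$ and $w=p+4\log n$, respectively. By Markov's inequality, each bound is exceeded by a factor $e$ with probability at most $e^{-w}$. Apply this to the dyadic radii from $1/(n\epsilon)$ to $r_0p^{1/2}$ in the first case, and from $1/(n\epsilon_2)$ to $r_0$ in the second. Each case has $O(w)$ radii, and $we^{-w}=O(n^{-2})$. □

For weights $\lambda_j\ge0$ and a number $M$, define
$$N=\#\{j\notin S:\lambda_j<M\epsilon\},\qquad\delta^2=\sum_{j\in S}\lambda_j^2+(p_0+N)\epsilon^2.\tag{5}$$

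**Lemma A.4.** *There are constants $M_0,\delta_0$ such that, with high probability, for all $M\ge M_0$, all weights with $\delta\le\delta_0$, and all minimizers $\widehat C$,*
$$d(\widehat C,\bar C)\le c\delta,\qquad|S\cup\widehat S|\epsilon^2\le\delta^2+cM^{-2}.$$

*Proof.* First we bound the size of $T=S\cup\widehat S$. Let $J=\{j\in\widehat S:\lambda_j\ge M\epsilon\}$. By Lemmas 3.1 and A.2,
$$|J|M^2\epsilon^2/4\le\sum_k\hat\pi_k^2\|m_{\widehat A_k}^J\|^2\le c(|J|\epsilon^2+1),$$
where empty clusters are omitted. For large $M_0$, this gives $|J|\epsilon^2\le cM^{-2}$ and hence the second claim.

Next we show that $\widehat C$ is bounded. Let $\eta<1/K$ be a small constant, and suppose $|T|\epsilon^2\le\eta$. For each nonempty cluster,
$$\|\widehat C_k\|^2\le\|m_{\widehat A_k}^T\|^2\le c\{\eta/\hat\pi_k+\log(e/\hat\pi_k)\}.$$
Label a largest cluster as 1, so that $\|\widehat C_1\|\le c$. Form $C'$ from $\widehat C$ by replacing each row with $\hat\pi_k<\eta$ by $\widehat C_1$. Then $\|C'\|^2\le c\log(e/\eta)$. Keeping the partition fixed gives
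$$W_n(C')-W_n(\widehat C)\le\sum_{0<\hat\pi_k<\eta}\hat\pi_k\|\widehat C_1-m^T_{\widehat A_k}\|^2\le c\eta\log(e/\eta).$$

Fix $\eta$ so that the right side is at most $\kappa/2$. Since $\|C^\circ-\bar C\|\le cp_0^{1/2}\epsilon\le c\delta$, this also fixes a radius $r_0\ge\|C'-C^\circ\|$ for Lemma A.3. The inequality $L(\widehat C)\le L(C^\circ)$ gives
$$W_n(\widehat C)\le W_n(C^\circ)+c\delta.\tag{6}$$
If some row was replaced, then $C'$ has a repeated row. Lemmas A.1 and A.3, with $\|C'-C^\circ\|_1\le r_0|T|^{1/2}$, then give
$$\kappa-c|T|^{1/2}\epsilon-c/n\le\kappa/2+c\delta.$$
Take $\delta_0$ small and $M_0$ large, so that $|T|\epsilon^2\le\eta$ holds and the last display fails. Then $\widehat C=C'$.

Finally, label $\widehat C$ so that $\Delta=\widehat C-C^\circ$ has minimal norm. Then $\|\Delta\|\le r_0$. Assumption (ii), Lemma A.3 and $L(\widehat C)\le L(C^\circ)$ give
$$c'\|\Delta\|^2\le\sum_{j\in S}(\lambda_j+c\epsilon)\|\Delta_{(j)}\|+\sum_{j\notin S}(c\epsilon-\lambda_j)\|\Delta_{(j)}\|+c/n.$$
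For large $M_0$, only the $N$ variables in (5) can contribute positive terms to the second sum. The right side is then at most $c\delta\|\Delta\|+c/n$. As $1/n\le\delta^2$, we obtain $\|\Delta\|\le c\delta$, and the first claim follows. □

**Lemma A.5.** *Assume (i)–(iii), (v) and (vi), and take $\epsilon=(\ell_*/n)^{1/2}$. There are constants $M_1\ge M_0$ and $\delta_1\le\delta_0$ such that, with high probability, $|\widehat S\setminus S|\le2N$ for $M=M_1$ and all weights with $\delta\le\delta_1$.*

*Proof.* Let $J$ be a set of $m\ge1$ noise variables with $m\epsilon^2\le1$. Let $V$ be an intersection of $K-1$ open or closed half-spaces in the coordinates $S\cup J$. Let $f=1$ or $f=\langle u,\cdot\rangle$, with $u$ a unit vector supported on $J$. We claim that with high probability, uniformly in these choices,
$$|(P_n-P)f1_V|\le cm^{1/2}\epsilon.\tag{7}$$

Fix $J$ and $f$, and put $w=5m\ell_*\le5n$. By Sauer's lemma, the sets $V$ cut out at most $(n+1)^{K(m+p_0+1)}\le e^{cw}$ subsets of the sample. Symmetrization and Khintchine's inequality bound the $L_w$ norm of the supremum over $V$ by $c(w/n)^{1/2}$ times the $L_w$ norm of $(P_nf^2)^{1/2}$. The latter is at most $c$ by (4). So the bound fails with probability at most $e^{-w}$. The supremum over $u$ is at most twice the maximum over a $1/2$-net of size $5^m$. Since $\sum_m(6p)^me^{-5m\ell_*}=O(n^{-2})$, the claim follows.

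Now take $J=\widehat S\setminus S$, $m=|J|$ and $T=S\cup J$, and suppose $m\ge1$. Put $D_k=\widehat C_k+\hat\mu^T$, and let $V_k$ be the cells of $D$. Then $i\in\widehat A_k$ exactly when $X_i\in V_k$.

For $j\in J$, let $D'$ be $D$ with every entry of column $j$ replaced by $\hat\mu_j$. By Lemma A.4, for large $M_1$ and small $\delta_1$ we have $m\epsilon^2\le1$, and after relabeling both $D$ and $D'$ lie within $\min(\rho,\kappa^{1/2})/2$ of $\bar C$. In particular, each has distinct rows. Ties therefore have probability zero, and $W$ is differentiable at both points, with
$$\partial W(D)/\partial D_{kj}=-2P\{(x_j-D_{kj})1_{V_k}\}.$$

The cells $V_k'$ of $D'$ do not involve coordinate $j$. By (v), $\partial W(D')/\partial D_{kj}=2\hat\mu_jP(V_k')$. By (vi), $\langle\nabla W(D)-\nabla W(D'),D-D'\rangle\ge0$. Writing $U_{kj}=\widehat C_{kj}/\|\widehat C_{(j)}\|$, we obtain
$$\sum_kU_{kj}P\{(x_j-D_{kj})1_{V_k}\}\le|\hat\mu_j|.$$
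By Lemma 3.1, the same sum with $P_n$ in place of $P$ equals $\lambda_j/2$.

Set $U_{kj}=0$ for $j\notin J$, so that $\|U_k\|\le m^{1/2}$. Summing over $j\in J$ and using (7) and $\|D\|\le c$,
$$\frac12\sum_{j\in J}\lambda_j\le m\|\hat\mu\|_\infty+\sum_k(P_n-P)\{\langle U_k,x-D_k\rangle1_{V_k}\}\le cm\epsilon.$$
This $c$ does not depend on $M_1$. The left side is at least $(m-N)M_1\epsilon/2$, so $M_1\ge4c$ gives $m\le2N$. □

### A.2. The pilot estimate

**Lemma A.6.** *Under (i), (iii) and (iv), with high probability $\min_k\tilde n_k\ge c'n$. Consequently $B_j/n\le\|\widetilde C_{(j)}\|^2\le cB_j/n$ for all $j$.*

*Proof.* We show that merging a small cluster costs less than splitting a large one gains. Put $\tau=E\|X\|^2$ and $g=\sqrt{n(n+p)}$. By (iii), $\tau\ge c'p$. Let $G$ be the matrix $(\langle X_i,X_{i'}\rangle)-\tau I$, with off-diagonal part $G_0$.

First we bound $G$. For unit $a$, the form $a^TG_0a$ is the average over subsets $I$ of $4\langle\sum_{i\in I}a_iX_i,\sum_{i\notin I}a_iX_i\rangle$. The two sums are independent and satisfy (i). Jensen's inequality gives $E\exp(ta^TG_0a)\le(1-16t^2\sigma^4)^{-p/2}$ for $|t|<1/(4\sigma^2)$, and so
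$$P\{|a^TG_0a|>c(\sqrt{px}+x)\}\le2e^{-x}.$$
Together with (iv), this shows that with high probability all entries of $G$ are uniformly $o(g)$.

For fixed $\theta\in(0,1]$, take $x=5\theta n\log(e/\theta)$ and a union bound over subsets and $1/4$-nets. With high probability, every principal submatrix of $G$ of order at most $\theta n$ has operator norm at most $c\{\theta\log(e/\theta)\}^{1/2}g$. In particular, $\|G\|_{op}\le cg$.

Merging two clusters raises the within-cluster sum of squares by $\|\sum_ia_iX_i\|^2=\tau+a^TGa$. Here $a$ is the unit vector that is constant on each of the two clusters, vanishes elsewhere, and sums to zero. Suppose a cluster of size at most $\theta n<n/K$ is merged with a largest cluster. The part of $a$ on the latter has squared norm at most $K\theta$. So the cost is at most
$$\tau+c\{\theta\log(e/\theta)\}^{1/2}g.$$

Next fix any set $A$ with $|A|\ge n/K$. We split it by a greedy choice of signs, a device used for spin glasses in [1]. Arrange its elements in $m=\lfloor|A|/2\rfloor$ fixed disjoint pairs, with differences of observations $Y_1,\ldots,Y_m$. Put $U_1=Y_1$ and $U_t=U_{t-1}\pm Y_t$, choosing the sign so that $\langle U_{t-1},\pm Y_t\rangle\ge0$. With $\xi_t=|\langle U_{t-1},Y_t\rangle|/\|U_{t-1}\|$,
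$$\|U_t\|^2=\|U_{t-1}\|^2+\|Y_t\|^2+2\|U_{t-1}\|\xi_t,\qquad\|U_t\|\ge\|U_{t-1}\|+\xi_t.$$

By (iii), $\xi_t<\gamma$ has conditional probability at most $2f_0\gamma$ given the past. The probability that this occurs at least $m/8$ times is at most $2^m(2f_0\gamma)^{m/8}\le4^{-n}$ for a small constant $\gamma$. With high probability, it therefore occurs fewer than $m/8$ times for every $A$.

Uniformly, $\|Y_t\|^2=2\tau+o(g)$. For $t\ge m/2$, the two recursions give $\|U_t\|\ge\gamma m/4$ and $\|U_t\|^2\ge m\{\tau-o(g)\}$. Averaging the two lower bounds on $\|U_t\|^2$ gives $\|U_t\|\ge c'g$. At least $m/4$ indices with $t-1\ge m/2$ have $\xi_t\ge\gamma$, so
$$\|U_m\|^2/(2m)\ge\tau+c'g.$$
The left side is the gain from splitting the paired points according to their signs. If $|A|$ is odd, assigning the remaining point to either half changes the vector $a$ by $O(n^{-1/2})$. This changes the gain by $O(n^{-1/2}g)$.

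For small $\theta$, merging the small cluster and then splitting the merged cluster strictly lowers the k-means criterion. Hence the optimal partition has no cluster of size at most $\theta n$. The last claim follows from (1). □

Let $\Pi^{(j)}$ maximize $\sum_{l\ne j}\|\Pi X_{(l)}\|^2$, with ties broken by a fixed rule.

**Lemma A.7.** *Assume (i)–(iv).*

*(a) For $j\in S$ and $t>0$, $P(B_j\le t^2)\le(ct)^{K-1}$. Moreover, $\sum_{j\in S}B_j^{-1}=O_p(h^2)$.*

*(b) With high probability, $\sum_{j\notin S}\|\widetilde C_{(j)}\|^2\le c\epsilon_2^2$, and $d(\widetilde C,\bar C)\le c\epsilon_2$ if $p\le n$.*

*(c) With high probability, $\#\{j\notin S:\|\widetilde C_{(j)}\|\ge u\}\le c\min(1,\epsilon_2^2)u^{-2}$ for all $u\ge c\epsilon$.*

*Proof.* (a) Adding the optimality inequalities for $\widetilde\Pi$ and $\Pi^{(j)}$ gives
$$B_j\ge\|\Pi^{(j)}X_{(j)}\|^2.$$
Given the other variables, $\Pi^{(j)}$ is fixed and the entries of $X_{(j)}$ are independent with densities at most $f_0$. The first claim follows from (F1).

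Thus $P(B_j^{-1}>x)\le cx^{-(K-1)/2}$. Put $x_0=ap_0^{2/(K-1)}$ with $a\ge1$. The probability that some $B_j^{-1}$, $j\in S$, exceeds $x_0$ is at most $ca^{-1/2}$. Also, $E\min(B_j^{-1},x_0)$ is at most $cx_0^{1/2}$, $c\log(ex_0)$ or $c$, according as $K=2$, $K=3$ or $K\ge4$. Markov's inequality gives the second claim.

(b) Lemmas A.2 and A.6 give $\|\widetilde C\|^2\le c(n+p)/n$, which suffices for $p>n$. For $p\le n$, the suitably labeled difference $\Delta=\widetilde C-C^\circ$ is bounded. Since $W_n(\widetilde C)\le W_n(C^\circ)$, Lemma A.3 and (ii) give $c'\|\Delta\|^2\le c\epsilon_2\|\Delta\|+c/n$. Together with $\|C^\circ-\bar C\|\le c\epsilon_2$, this proves (b).

(c) Let $J$ be the set being counted. Lemmas A.2 and A.6 give $|J|u^2\le c(|J|\epsilon^2+1)$, so $|J|\le cu^{-2}$. Part (b) gives $|J|\le c\epsilon_2^2u^{-2}$. □

The next lemma shows that all nearly optimal partitions of the noise are close to one another. It is in the spirit of the isolation lemmas of discrete optimization [2].

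**Lemma A.8.** *Assume (i), (iii) and (v), with identically distributed noise variables, $p\ge n^4$ and $p_0\le n$. Then $\sum_{j\in S}B_j=O_p(p_0)$. If also $\ell\le n$, then $P(\max_{j\notin S}B_j\le c\ell)\to1$.*

*Proof.* Let $q=p-p_0$ and let $v$ be the noise variance. Put
$$Z=\sum_{j\notin S}(X_{(j)}X_{(j)}^T-vI),\qquad F(Z)=\max_\Pi\langle\Pi,Z\rangle,\qquad\psi(q)=EF(Z).$$
The function $F$ is convex and positively homogeneous. A sum of $q+m$ terms is $1+m/q$ times the average of its subsums of $q$ terms. Hence $\psi(q+m)\le(1+m/q)\psi(q)$, and by (F3),
$$\psi(q+m)-\psi(q)\le cm(n/q)^{1/2}.$$

Let $\Pi^\circ$ attain $F(Z)$. For a large constant $a$, define
$$\mathcal N=\{\Pi:\langle\Pi^\circ-\Pi,Z\rangle\le an\|\Pi-\Pi^\circ\|\}.$$
Let $Q$ be a difference $\Pi-\Pi^\circ$ of largest norm with $\Pi\in\mathcal N$. Let $Z'$ be a sum of $m$ new independent terms like those of $Z$. Comparing $\Pi^\circ$ with $\Pi^\circ+Q$ gives
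$$F(Z+Z')\ge F(Z)+\langle\Pi^\circ,Z'\rangle+(\langle Q,Z'\rangle-an\|Q\|)_+.$$

Given $Q$, each term of $\xi=\langle Q,Z'\rangle$ has mean zero and variance
$$2v^2\sum_{i\ne i'}Q_{ii'}^2+\operatorname{Var}(z^2)\sum_iQ_{ii}^2\ge c'\|Q\|^2,$$
where $z$ is a noise variable and the inequality uses its bounded density. So, conditionally, $E\xi^2\ge c'm\|Q\|^2$, and $E\xi^4\le cm^2\|Q\|^4$ by (F3). For $Q\neq0$, Hölder's inequality yields
$$E\xi_+=E|\xi|/2\ge(E\xi^2)^{3/2}/\{2(E\xi^4)^{1/2}\}\ge c'm^{1/2}\|Q\|.$$
Taking expectations, we obtain
$$(c'm^{1/2}-an)E\|Q\|\le cm(n/q)^{1/2}.$$
Choosing $m$ to be a large multiple of $n^2$ gives $E\|Q\|\le cn^{3/2}q^{-1/2}\le cn^{-1/2}$.

Any difference $\Pi-\Pi^\circ$ has rank at most $2K$. So every maximizer of $\langle\Pi,Z+H\rangle$ lies in $\mathcal N$ when $(2K)^{1/2}\|H\|_{op}\le an$. Since $\operatorname{tr}\Pi$ is constant, $\widetilde\Pi$ is such a maximizer for $H=\sum_{j\in S}X_{(j)}X_{(j)}^T$. By (4) and a $1/2$-net in $R^{p_0}$, $\|H\|_{op}\le cn$ with high probability. Thus $\widetilde\Pi\in\mathcal N$ for large $a$, and
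$$B_j^{1/2}\le\|\Pi^\circ X_{(j)}\|+cn^{1/2}\|Q\|,\qquad j\in S.$$
By independence, $E\|\Pi^\circ X_{(j)}\|^2\le K\sigma^2$. This proves the first claim.

If $\ell\le n$, then $\max_j\|X_{(j)}\|^2\le cn$ with high probability. Replacing $H$ by $H-X_{(j)}X_{(j)}^T$ shows that $\Pi^{(j)}\in\mathcal N$ for all $j\notin S$ simultaneously. Therefore
$$\max_{j\notin S}B_j^{1/2}\le\max_{j\notin S}\|\Pi^{(j)}X_{(j)}\|+cn^{1/2}\|Q\|.$$
Since $\Pi^{(j)}$ is independent of $X_{(j)}$, (4) and a union bound show that the first term is at most $c\ell^{1/2}$ with high probability. The second term is $O_p(1)$, and $\ell\to\infty$. □

### A.3. Proofs of the theorems

**Proof of Theorem 1.** Take $M=M_0$ in (5). A noise variable is counted in $N$ exactly when $\|\widetilde C_{(j)}\|>\lambda/(M\epsilon)$. Since $\lambda/\epsilon^2\to\infty$, Lemma A.7(c) applies. With (1), it gives, with high probability,
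$$N\le c\min(1,\epsilon_2^2)\frac{\epsilon^2}{\lambda^2},\qquad\sum_{j\in S}\lambda_j^2\le n\lambda^2\sum_{j\in S}B_j^{-1}.$$
Also $p_0\epsilon^2\le n\lambda^2h^2$. By Lemma A.7(a), $\delta=O_p\{n^{1/2}\lambda h+\ell/(n\lambda)\}$, and Lemma A.4 gives the rate.

If in addition $\epsilon_2=o(\beta)$, Lemma A.7(b) gives $\lambda_j\le2\lambda/\beta$ on $S$. The bound then improves to
$$d(\widehat C,\bar C)=O_p\{p_0^{1/2}(\lambda/\beta+\epsilon)+\epsilon_2\ell/(n\lambda)\}.\tag{8}$$

For fixed $x>0$, Lemma A.7(a) gives
$$P\Big(n\lambda^2\sum_{j\in S}B_j^{-1}>x\Big)\le cp_0(n\lambda^2p_0/x)^{(K-1)/2}.$$
All other exceptional events have probability $O(n^{-2})$. The Borel–Cantelli lemma yields the first almost sure statement.

Finally, suppose $p(\lambda+\epsilon^2)\to0$. The penalty at $\widetilde C$ equals $\lambda p$, so
$$W_n(\widehat C)\le W_n(\widetilde C)+\lambda p\le W_n(C^\circ)+\lambda p.$$
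Use this in place of (6), with $T=\{1,\ldots,p\}$, in the boundedness step of Lemma A.4. That step shows that $\Delta=\widehat C-C^\circ$ is bounded with high probability. After relabeling, Lemma A.3 and (ii) give
$$c'\|\Delta\|^2\le\lambda p+cp^{1/2}\epsilon\|\Delta\|+c/n.$$
Since $\|C^\circ-\bar C\|\le cp^{1/2}\epsilon$, the Borel–Cantelli lemma applies again. □

**Proof of Theorem 2.** Use $\epsilon=(\ell_*/n)^{1/2}$ and $M=M_1$, and recall that $\beta\le c$.

For (a), the preceding proof gives $\delta=o_p(\beta)$. By Lemma A.4, $d(\widehat C,\bar C)<\beta$ with probability tending to one, and then $S\subset\widehat S$. Lemma A.5 gives
$$|\widehat S\setminus S|\le2N\le c\min(1,\epsilon_2^2)\epsilon^2/\lambda^2,$$
which is the stated bound.

For (b), we first show that, with probability tending to one,
$$\max_{j\notin S}\|\widetilde C_{(j)}\|\le c\epsilon.\tag{9}$$
The conditions on $\lambda$ imply $\ell_*=o(n^{1/2})$. So for $p\ge n^4$, (9) follows from Lemmas A.6 and A.8.

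For Gaussian noise, rotate the $q=p-p_0$ noise coordinates by an independent, uniformly distributed orthogonal matrix. This preserves the law of the data and leaves the k-means partition unchanged. It makes the noise part of each $\widetilde C_k$ uniform on a sphere. A coordinate of a uniform unit vector in $R^q$ exceeds $t$ in absolute value with probability at most $2e^{-qt^2/2}$. By Lemma A.7(b), with high probability,
$$\max_{j\notin S}\|\widetilde C_{(j)}\|^2\le c\epsilon_2^2\min(1,\ell_*/q)\le c\,\frac{q+\ell_*}{n}\min(1,\ell_*/q)\le c\epsilon^2.$$

Given (9), a large enough constant in $n\lambda\ge c\ell_*$ makes $\lambda_j\ge M_1\epsilon$ for all $j\notin S$. Thus $N=0$ and $\delta=O_p(n^{1/2}\lambda h)=o_p(\beta)$. Lemmas A.4 and A.5 complete the proof. □

**Proof of Theorem 3.** Constants may now depend on the bound on $p_0$. Put $\omega=\min(1,n^{-1/2}\log p)$ and $t^2=\gamma n^{1/2}\omega$, where $\gamma$ is a small constant. Then $t\to\infty$, $t=o(n^{1/2})$ and $t^2\le\gamma\log p$. We treat small and large $\lambda$ separately, on events that do not depend on $\lambda$.

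*Case 1: $\lambda\le t^2/(2n)$.* Fix a set $A$ with $c'n\le|A|\le(1-c')n$. Let $a$ be the unit vector proportional to the centered indicator of $A$. Its entries are $O(n^{-1/2})$.

For a noise column $z$, we use Cramér's change of measure. Tilt the law of $z_i$ by $\exp(\theta_iz_i)$ with $\theta_i=2ta_i/v$, where $v$ is the noise variance, and call the tilted product law $P^*$. By (i), the cumulant generating function of $z_i$ has second derivative $v+O(|\theta|)$ near zero. Since $\max_i|\theta_i|\to0$, under $P^*$ the variable $\langle a,z\rangle$ has mean $2t\{1+o(1)\}$ and bounded variance. So $P^*(\langle a,z\rangle\ge t)\ge1/2$.

Also, $E(dP^*/dP)^2\le\exp(2\sigma^2\|\theta\|^2)\le e^{ct^2}$. For small $\gamma$, the Cauchy–Schwarz inequality gives
$$P(\langle a,z\rangle\ge t)\ge e^{-ct^2}/4\ge p^{-1/4}/4.$$

The number of noise columns with $\langle a,z\rangle\ge t$ is thus binomial with mean at least $n^3/8$. By Chernoff's bound, with high probability it is at least $n^2$ for each of the at most $2^n$ sets $A$. By Lemma A.6, we may take $A$ to be a k-means cluster. Then $a$ lies in the range of $\widetilde\Pi$, so at least $n^2$ variables have $B_j\ge t^2$.

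Let $C$ agree with $\widetilde C$ on these variables and vanish elsewhere. Under the k-means partition, each of them contributes $\lambda-B_j/n\le-t^2/(2n)$ to the criterion. By Lemma 3.1,
$$-\|\widehat C\|^2\le L(\widehat C)\le L(C)\le-nt^2/2.$$
Since $\bar C$ is bounded, $d(\widehat C,\bar C)$ diverges uniformly over Case 1.

*Case 2: $\lambda>t^2/(2n)$.* Enlarging $a_n$, we may assume $a_n\ge(\log n)^{-1/4}$. Then $r=a_n\omega$ satisfies $r\to0$ and $(n^{-1}\log n)^{1/2}=o(r)$. By Lemma A.1 and the boundedness of $p_0$, there is a nonrandom $j\in S$ with $\|\bar C_{(j)}\|\ge c'$.

Suppose $\|\widehat C-\bar C\|\le r$ after relabeling. Let $C'$ be $\widehat C$ with its noise columns set to zero. By Lemma 3.1, $L(C')\le L(\widehat C)+r^2$. Let $C''$ be $C'$ with column $j$ shortened by $r$. Since $L(\widehat C)\le L(C'')$,
$$\lambda_jr\le r^2+W_n(C'')-W_n(C').$$

Both matrices are supported on $S$. Apply Lemmas A.2 and A.3 to the informative variables alone, for which $\epsilon_2\le c(n^{-1}\log n)^{1/2}=o(r)$. With high probability, $C'$ and $C''$ are then within $3r$ of $C^\circ$. By Lemma A.1 and $W\ge W(\bar C)$, it follows that $W_n(C'')-W_n(C')\le cr^2$. Hence $\lambda_j\le cr$.

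On the other hand, Lemma A.6 gives
$$\lambda_j\ge c'\lambda(n/B_j)^{1/2}\ge c'\omega B_j^{-1/2}.$$
Together these bounds force $B_j\ge c'a_n^{-2}$. This event does not involve $\lambda$, and its probability tends to zero by Lemma A.8. □

**Proof of Theorem 4.** Take $\epsilon=(\ell_*/n)^{1/2}$ and $M=M_1$. If $\lambda\ge M_1\epsilon$, then $N=0$ and $\delta\le c\lambda p_0^{1/2}=o(\beta)$. Lemma A.4 gives the error bound and $S\subset\widehat S$. Lemma A.5 gives $\widehat S\subset S$. □

## References

[1] Aizenman, M., Lebowitz, J.L., and Ruelle, D. (1987), "Some Rigorous Results on the Sherrington–Kirkpatrick Spin Glass Model," *Communications in Mathematical Physics*, **112**, 3–20.

[2] Beier, R., and Vöcking, B. (2006), "Typical Properties of Winners and Losers in Discrete Optimization," *SIAM Journal on Computing*, **35**, 855–881.

[3] Chang, X., Wang, Y., Li, R., and Xu, Z. (2018), "Sparse k-Means with $\ell_\infty/\ell_0$ Penalty for High-Dimensional Data Clustering," *Statistica Sinica*, **28**, 1265–1284.

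[4] Kim, J., and Lim, J. (2025), "Strong Consistency of Sparse K-means Clustering," arXiv:2501.09983.

[5] Ledoux, M., and Talagrand, M. (1991), *Probability in Banach Spaces*, Springer.

[6] Levrard, C. (2018), "Sparse Oracle Inequalities for Variable Selection via Regularized Quantization," *Bernoulli*, **24**, 271–296.

[7] Pollard, D. (1981), "Strong Consistency of K-means Clustering," *The Annals of Statistics*, **9**, 135–140.

[8] Pollard, D. (1982), "A Central Limit Theorem for K-means Clustering," *The Annals of Probability*, **10**, 919–926.

[9] Raymaekers, J., and Zamar, R.H. (2020), "Regularized K-means Through Hard-Thresholding," arXiv:2010.00950.

[10] Rudelson, M., and Vershynin, R. (2015), "Small Ball Probabilities for Linear Images of High-Dimensional Distributions," *International Mathematics Research Notices*, **2015**, 9594–9617.

[11] Sun, W., Wang, J., and Fang, Y. (2012), "Regularized k-means Clustering of High-Dimensional Data and Its Asymptotic Consistency," *Electronic Journal of Statistics*, **6**, 148–167.

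[12] van de Geer, S. (2008), "High-Dimensional Generalized Linear Models and the Lasso," *The Annals of Statistics*, **36**, 614–645.

[13] Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge University Press.

[14] Witten, D., and Tibshirani, R. (2010), "A Framework for Feature Selection in Clustering," *Journal of the American Statistical Association*, **105**, 713–726.

[15] Zou, H. (2006), "The Adaptive Lasso and Its Oracle Properties," *Journal of the American Statistical Association*, **101**, 1418–1429.
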